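# Nonexistence of Phase Transitions for Dynamic and Stagewise Weak Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse reconstruction algorithms are commonly compared by their phase transitions, the curves that separate success from failure on large random problems. We prove that such a curve need not exist for dynamic orthogonal matching pursuit (DOMP) or for stagewise weak orthogonal matching pursuit (SWOMP). For every selection parameter $\gamma\in(0,1)$, we give explicit data and an open set of undersampling and sparsity ratios at which the success probability with Gaussian measurements has lower limit 0 and upper limit 1 as the dimension grows. For data of constant magnitude, we also determine the first-order phase diagrams of both methods under strong undersampling. The cap on the number of indices that DOMP selects per step saves exactly a factor $\gamma^{-2}$ in measurements. Finally, we show that DOMP reconstructs any fixed $k$-sparse vector to relative accuracy $\varepsilon$ in $O(\log(k/\varepsilon))$ iterations from $O(k\log(en/k))$ Gaussian measurements.

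## I. INTRODUCTION

Many tasks in signal processing and statistics come down to reconstructing a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from $m\ll n$ measurements $y=Ax$. The accepted way to compare algorithms for this task is to draw $A$ at random, let $n$ grow with $m/n$ and $k/m$ fixed, and locate the *phase transition*. This is a curve in the $(m/n,k/m)$-plane below which the success probability tends to 1 and above which it tends to 0. We show that for two natural greedy methods there may be no such curve.

### A. Notation

Throughout, $A$ has independent $N(0,1)$ entries and $x\ne0$ is deterministic. An index $i$ is *true* if $x_i\ne0$ and *null* otherwise. We write $\|\cdot\|$ for the Euclidean norm, $z_S$ and $A_S$ for restrictions to an index set $S$, and $\mathcal L_K(z)$ for the indices of the $K$ largest magnitudes of $z$. Also, $\mathbb E[Z;D]=\mathbb E[Z\mathbf 1_D]$, and "w.h.p." means with probability tending to 1 as $n\to\infty$.

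A parameter $L\approx\ln(n/k)$ will be large but fixed. The symbol $o_L(1)$ denotes a quantity whose bound tends to 0 as $L\to\infty$, uniformly for large $n$. Constants $C$ may change from line to line. They do not depend on $n$ or, unless we say so, on $L$.

### B. Selection by a relative threshold

Orthogonal matching pursuit (OMP) enlarges its support by one index per iteration, namely the position of the largest magnitude of $r=A^T(y-Az)$ at the current iterate $z$. SWOMP, due to Blumensath and Davies [2], adds every index with $|r_i|\ge\gamma\|r\|_\infty$. DOMP, due to Zhao and Luo [1], admits at most $k$ such indices per iteration in order to limit wrong selections.

The experiments in [1] raise three questions. Where does the reconstruction threshold lie for a given $\gamma$? What does the cap gain? Why does the iteration count grow so slowly with the problem size?

### C. Existing results

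Phase transitions are rigorously established for convex programs [3], [4]. For $\ell_1$-minimization the transition lies at $m\sim2k\ln(n/k)$ as $k/n\to0$. Transitions have been measured extensively for greedy and thresholding methods [5], [6]. Donoho, Tsaig, Drori and Starck [7] derived them from a conditioned Gaussian model for stagewise OMP, whose thresholds are tied to the residual norm rather than to the largest correlation.

For OMP with Gaussian matrices, Tropp and Gilbert [8] proved recovery from $O(k\ln n)$ measurements. Fletcher and Rangan [9] improved the constant by describing the correlations of null columns through Brownian motion.

Under the restricted isometry property (RIP), OMP and weak OMP succeed after $O(k)$ selections [10]–[12]. The guarantees for SWOMP in [13] and for DOMP in [1] need an isometry constant of order $k^{-1/2}$ when $\gamma$ is fixed. They therefore do not reach the regime in which $k$, $m$ and $n$ are proportional.

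### D. Contribution of the paper

The main result, Theorem 4.1, shows that SWOMP has three phases on constant-magnitude data. To first order as $k/n\to0$, it fails below $m=2k\ln(n/k)$ and succeeds above $\gamma^{-2}$ times this number. In between, its success probability has lower limit 0 and upper limit 1. The cap of DOMP closes this window for constant-magnitude data, but a window of the same kind appears for data with two magnitudes. We know of no earlier proof that a standard reconstruction algorithm lacks a phase transition for Gaussian matrices. Theorem 4.7 then gives a logarithmic iteration bound for DOMP from $O(k\log(en/k))$ measurements.

The mechanism is as follows. After any sizable selection, fresh Gaussian noise raises the largest correlation to a multiple of $\sqrt{\ln n}$. The threshold then descends by factors of $\gamma$ until it cuts into the bulk again. Where it lands depends sensitively on $n$, and one such landing can decide the outcome. The number of descents is unbounded, and the proof controls all of them through the choice of $n$ alone.

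Section II gives an exact description of the iterates. Section III studies a deterministic counterpart of this description. Section IV states and proves the main results.

## II. DYNAMIC ORTHOGONAL MATCHING PURSUIT WITH GAUSSIAN MEASUREMENTS

> **Algorithm (DOMP if $K=k$, SWOMP if $K=n$).** Fix $\gamma\in(0,1)$.
>
> **S1.** Set $x^{(0)}=0$ and $S_0=\emptyset$.
>
> **S2.** Put $v_p=y-Ax^{(p)}$, and stop if $v_p=0$. Otherwise put $r^p=A^Tv_p$ and
> $$\Theta_p=\{i\in\mathcal L_K(r^p):|r_i^p|\ge\gamma\|r^p\|_\infty\},\qquad S_{p+1}=S_p\cup\Theta_p .$$
> Let $x^{(p+1)}$ be the minimum-norm least-squares solution supported on $S_{p+1}$, and repeat S2.

The run *succeeds* if it returns $x$. Almost surely, this happens exactly when some $S_p$ contains all true indices and has at most $m$ elements.

Let $U_p$ be the complement of $S_p$. With $t_{-1}=0$, define
$$t_p=\|v_p\|^{-2},\quad s_p=\sqrt{t_p-t_{p-1}},\quad \xi^p=t_pr^p,\quad b_p=\gamma\|\xi^p\|_\infty,\quad E_p=\|x_{U_p}\|^2 .$$
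Then $\xi^p$ vanishes on $S_p$ and $\langle\xi^p,x\rangle=1$. The next lemma extends the Brownian description of [9] to true indices and to runs that make wrong selections. Its proof uses Gaussian conditioning, as in [7], [14], [15].

**Lemma 2.1.** *On an enlarged probability space there are independent $N(0,I_n)$ vectors $\zeta^0,\zeta^1,\dots$ and a standard Brownian motion $W$ in $\mathbb R^n$ with the following properties, valid while the residuals involved are nonzero. The vector $\zeta^p$ is independent of $S_p$, $s_p$ and all earlier steps, and $W(t_p)=\sum_{q\le p}s_q\zeta^q$. There are scalars $a_p$ such that*
$$\xi_i^p=a_px_i+W_i(t_p)\quad(i\in U_p),\qquad a_pE_p=1-\langle W(t_p),x_{U_p}\rangle, \tag{1}$$
$$(a_{p+1}-a_p)E_{p+1}=\langle\xi^p_{\Theta_p},x\rangle-s_{p+1}\langle\zeta^{p+1},x_{U_{p+1}}\rangle, \tag{2}$$
$$s_{p+1}^2=\big(\|\xi^p_{\Theta_p}\|^2+\langle\xi^p_{\Theta_p},x\rangle^2/E_{p+1}\big)/\chi_p . \tag{3}$$
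*Given the history up to the choice of $\Theta_p$, the variable $\chi_p$ is chi-square with $m-|S_{p+1}|$ degrees of freedom.*

*Proof.* Put $\mathcal X_p=\operatorname{span}(x)+\mathbb R^{S_p}$, $\mathcal Y_p=A\mathcal X_p$ and $\mathcal Y_{-1}=\{0\}$. At stage $p$, reveal first $A$ on $\mathcal X_p$ and then $A^T$ on $\mathcal Y_p$. These are adaptively chosen linear observations of a Gaussian matrix. Hence, once $A$ is known on $\mathcal X$ and $A^T$ on $\mathcal Y$, the block of $A$ from $\mathcal X^\perp$ to $\mathcal Y^\perp$ is conditionally standard Gaussian.

Let $w_p=t_pv_p\in\mathcal Y_p$, $w_{-1}=0$ and $u_p=w_p-w_{p-1}$. Since $\langle w_p,y\rangle=1$ and $A_{S_p}^Tw_p=0$, we have $u_p\perp\mathcal Y_{p-1}$ and $\|u_p\|=s_p$. The vector $u_p$ is known after the first half of stage $p$. At that moment, the projection of $A^Tu_p/s_p$ on $\mathcal X_p^\perp$ is conditionally standard Gaussian. Add an independent standard Gaussian vector of $\mathcal X_p$ to obtain $\zeta^p$.

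Summing gives $\xi^p-\sum_{q\le p}s_q\zeta^q\in\mathcal X_p$. Join these partial sums by independent Brownian bridges, and continue independently after termination. Each duration $s_p^2$ is known before its piece is drawn, so the result is a Brownian motion $W$. Together with $\langle\xi^p,x\rangle=1$, this proves (1) and (2).

Let $Z$ be the projection of $A_{\Theta_p}$ on $\mathcal Y_p^\perp$. In an orthonormal basis it has $d=m-|S_p|-1$ conditionally independent $N(0,\Sigma)$ rows, where
$$\Sigma=I-x_{\Theta_p}x_{\Theta_p}^T/E_p,\qquad \Sigma^{-1}=I+x_{\Theta_p}x_{\Theta_p}^T/E_{p+1}.$$
The vector $u_{p+1}$ lies in the range of $Z$ and satisfies $Z^Tu_{p+1}=-g$, where $g=\xi^p_{\Theta_p}$. Thus $s_{p+1}^2=g^T(Z^TZ)^{-1}g$. By [16, Thm. 3.2.12], $g^T\Sigma^{-1}g/g^T(Z^TZ)^{-1}g$ is chi-square with $d-|\Theta_p|+1$ degrees of freedom. This is (3). $\square$

The main theorem concerns the following data.

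**Definition 2.2.** Given $c,L>0$, put $\theta=\sqrt{2L}$, $\mu=\sqrt c\,\theta$ and $k=3\lfloor e^{-L}n/3\rfloor$.

- *Flat data* $X$ have $k$ nonzero entries, all of magnitude $\mu$. We take $m=\lceil2cLk\rceil$.
- *Two-level data* $X$ have $k/3$ *large* entries of magnitude $\mu$ and $2k/3$ *small* entries of magnitude $\mu/\sqrt2$, the rest being zero. We take $m=\lceil\frac43cLk\rceil$.

In both cases $m=\lceil\|X\|^2\rceil$. Signs, positions and overall scale do not affect the success probability, so we take $X\ge0$ and $x=X/\|X\|^2$. Put $\alpha_p=a_p/\|X\|^2$ and $e_p=\|X_{U_p}\|^2/\|X\|^2$. Then (1) becomes
$$\xi_i^p=\alpha_pX_i+W_i(t_p),\qquad \alpha_pe_p=1-\langle W(t_p),X_{U_p}\rangle/\|X\|^2 . \tag{4}$$
Relations (2) and (3) hold with $(\alpha_p,X,\|X_{U_p}\|^2)$ in place of $(a_p,x,E_p)$. W.h.p., $t_0$ and $\alpha_0$ are within $n^{-1/3}$ of 1.

## III. DETERMINISTIC COUNTERPART

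Fix $c>1$ and a target $\tau\in(\gamma\sqrt c,\sqrt c)$. Choose $\tau'\in(\sqrt c,\tau/\gamma)$, then a sufficiently small $\epsilon>0$, and then a sufficiently large $L$. Put $\beta_*=\tau'\theta$. We will construct thresholds that stay at or above $\beta_*$ and then drop to exactly $\tau\theta$.

Let $\mathsf X$ have the limiting distribution of the entries of $X$, and put $\delta=\mathbb E\mathsf X^2=\lim m/n$. Thus $e^{-L}\le\delta\le CLe^{-L}$. Let $B$ be an independent real Brownian motion.

> **Deterministic counterpart of (2)–(4).** Given levels $\beta_0,\beta_1,\ldots\ge\beta_*$, start from $\sigma_{-1}=\bar\alpha_0=1$ and put
> $$T_j=\sum_{i=-1}^{j-1}\sigma_i^2,\qquad Y_j=\bar\alpha_j\mathsf X+B(T_j),$$
> $$G_j=\{|Y_i|<\beta_i\text{ for }0\le i\le j\},\qquad D_j=G_{j-1}\setminus G_j,$$
> $$\bar\alpha_{j+1}-\bar\alpha_j=\frac{\mathbb E[\mathsf XY_j;D_j]}{\mathbb E[\mathsf X^2;G_j]},\qquad
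> \sigma_j^2=\frac{\mathbb E[Y_j^2;D_j]+\mathbb E[\mathsf XY_j;D_j]^2/\mathbb E[\mathsf X^2;G_j]}{\delta-\mathbb P(G_j^c)} . \tag{5}$$

We call step $j$ a *cut* and put $\rho_j=\beta_j/\sigma_j$. All these quantities are continuous functions of the levels.

Two standard facts are used repeatedly. The first is $\mathbb P(\sup_{t\le T}|B(t)|\ge u)\le2e^{-u^2/2T}$. The second is Prékopa's theorem [17] that marginals of log-concave functions are log-concave.

**Lemma 3.1.** *There is $\kappa>0$ such that the following hold for large $L$.*

*(a) We have $\sum_{j\ge0}\sigma_j^2\le e^{-\kappa L}$, $\mathbb P(G_j^c)\le e^{-(1+\kappa)L}$, and*
$$\mathbb E[Y_j^2;D_j]\le\delta\sigma_j^2\le2\,\mathbb E[Y_j^2;D_j],\qquad|\bar\alpha_{j+1}-\bar\alpha_j|\le2\sigma_j^2 . \tag{6}$$
*In particular, $\rho_j\ge e^{\kappa L/2}$ and $\delta^{-1}\le\rho_j^C$.*

*(b) If $\beta_i\ge\beta_q+10$ for $0\le i<q$, then $\big|2\sqrt{\ln\rho_q}-(\beta_q-\mu)\big|\le C$.*

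*(c) Let $0\le j<q$ and $z=(\beta_q-\beta_j)/\sigma_j\ge\sqrt{\rho_j}$. If $\beta_i\ge\beta_q+10$ for $j<i<q$, then $\big|2\sqrt{\ln\rho_q}-z\big|\le C\sqrt{\ln\rho_j}$.*

*Proof.* (a) Fix $q$, and put $\beta=\min_{0\le i\le q}\beta_i$ and $z=\beta-\mu\ge\beta/C$. Let $Y^*=\mathsf X+1+\sup_{t\le1+z^{-2}}|B(t)|$. Since $\mathbb P(\mathsf X\ne0)=e^{-L}$ and $\mu^2\ge2L$,
$$\mathbb E[(Y^*)^2;Y^*\ge\beta]\le C\beta^2e^{-L}e^{-(z-1)^2/2}. \tag{7}$$
Suppose inductively that (6) holds before cut $j\le q$ and that $T_j\le1+z^{-2}$. Then $|Y_i|\le Y^*$ for $i\le j$, so $D_0,\dots,D_j$ are disjoint subsets of $\{Y^*\ge\beta\}$. Hence (7) bounds $\mathbb P(G_j^c)$ and $\mathbb E[\mathsf X^2;G_j^c]$, and both denominators in (5) equal $(1-o_L(1))\delta$.

The first part of (6) now follows from the Cauchy–Schwarz inequality. The second follows because $\mathsf X\le|Y_j|$ on $D_j$. Summing gives
$$\sum_{i=0}^j\sigma_i^2\le C\beta^2e^{-(z-1)^2/2}\le\min\{z^{-2},e^{-\kappa L}\}, \tag{8}$$
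which closes the induction.

(b) Here $\beta=\beta_q$, so (8) bounds $\rho_q$ from below. Conversely, $D_q$ occurs if $\mathsf X=\mu$, $Y_0\in[\beta_q+4,\beta_q+6]$, and $|Y_i-Y_0|<2$ for $i\le q$. Thus $\rho_q^{-2}\ge\mathbb P(D_q)/\delta\ge e^{-(z+6)^2/2}/(CL)$, which gives the upper bound.

(c) We first show that some mass survives just inside cut $j$:
$$\mathbb P(G_j,\ |Y_j|\ge\beta_j-\sigma_j)\ge\rho_j^{-C}. \tag{9}$$
By (6), there are a sign and a value $x_0$ for which the subdensity $f$ of $\pm Y_j$ on $G_{j-1}\cap\{\mathsf X=x_0\}$ satisfies $\int_{\beta_j}^\infty u^2f(u)\,du\ge\delta\sigma_j^2/12$. This $f$ is log-concave. Relative to $\mathbb P(\mathsf X=x_0)$, it has mass at least $1/2$ in $[-\mu-3,\mu+3]$ and at most $e^{-L/C}$ in $[\beta_*-2,\beta_*-1]$. These intervals lie within $C\sqrt L$ of the origin, so $\ln f$ has slope at most $-1$ beyond $\beta_*-1$. It follows that $f\ge f(\beta_j)\ge\delta/(24\rho_j^2)$ on $[\beta_j-\sigma_j,\beta_j]$. This proves (9).

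Now repeat the induction in (a) on the event $G_j$, with
$$Y^*=\beta_j+\sigma_j+\sup_{t\le(1+z^{-2})\sigma_j^2}|B(T_j+t)-B(T_j)| .$$
The drift is at most $4\mu\sigma_j^2\le\sigma_j$, and we obtain
$$\sum_{j<i\le q}\sigma_i^2\le C\delta^{-1}\beta_q^2e^{-(z-1)^2/2}\le z^{-2}\sigma_j^2 .$$
The last inequality uses $\beta_q\le2z^2\sigma_j$ and $\delta^{-1}\le z^{C}$. Thus $4\ln\rho_q\ge(z-1)^2-C\ln\rho_j$.

Conversely, $D_q$ occurs if the event in (9) occurs, $|Y_{j+1}|\in[\beta_q+4\sigma_j,\beta_q+6\sigma_j]$, and $|Y_i-Y_{j+1}|<2\sigma_j$ for $j<i\le q$. Hence $\rho_q^{-2}\ge\mathbb P(D_q)\ge\rho_j^{-C}e^{-(z+8)^2/2}$. $\square$

We next describe the level sequences that the algorithm will follow when $\ln n\approx\ell$.

**Definition 3.2.** Let $\gamma e^{\lambda^2/2}\le\ell\le e^{\lambda^2/2}$ and $\beta_{-1}=\mu$. Levels $\beta_0,\dots,\beta_{J-1}\ge\beta_*$ and $\beta_J=\tau\theta$ form an *admissible schedule* for $(\lambda,\ell)$ if, for $0\le j\le J$:

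- (A1) $\beta_j=\gamma^{h_j}\sigma_{j-1}\sqrt{2\ell}$ for an integer $h_j$;
- (A2) $\beta_j/\gamma\ge\beta_{j-1}+1+(1+\epsilon)\lambda\sigma_{j-1}$;
- (A3) $\beta_j\le\beta_{j-1}-10$ or $\sigma_{j-1}\ge1/\lambda$;
- (A4) $J\le\lambda$, $\beta_j\le\lambda$ and $\sigma_{j-1}\ge\ell^{-(1+\gamma)/4}$.

Condition (A1) says that $\beta_j$ is reached by geometric descent from the new maximum. Condition (A2) says that the earlier thresholds in that descent meet only rare outliers. The quantity $\sigma_J$ is never used.

**Lemma 3.3.** *Admissible schedules exist for arbitrarily large $\lambda$.*

*Proof.* Take a large $\lambda$ with $\gamma^h\sqrt2\,e^{\lambda^2/4}=\lambda$ for some integer $h$. For $\omega\in I_0=[\sqrt\gamma\lambda,\sqrt\gamma\lambda+\theta]$, put $\ell=(\omega/\lambda)^2e^{\lambda^2/2}$. Then (A1) reads $\beta_j=\gamma^{g_j}\omega\sigma_{j-1}$ with $g_j\in\mathbb Z$.

We choose the integers $g_j$ successively while shrinking a closed interval $I\subseteq I_0$. All levels are then continuous functions of $\omega\in I$. Call the latest cut $j$

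- *live* if $2\sqrt{\ln\rho_j}$ varies by at least 1 on $I$;
- *sharp* if $\min_I\rho_j\ge\lambda/\epsilon$ and $\max_I\rho_j\ge\gamma^{-3}\min_I\rho_j$.

Since $\rho_j\ge e^{\kappa L/2}$, a live cut satisfies
$$\max\nolimits_I\rho_j\ge2\gamma^{-3}\epsilon^{-2}\min\nolimits_I\rho_j . \tag{10}$$

*Step 1: after a sharp cut, the next level can be prescribed.* Let cut $j$ be sharp and let $\phi>0$ be continuous on $I$. Suppose that
$$[u\phi,u'\phi]\subseteq[\gamma(1+2\epsilon)\beta_j,(1-\epsilon)\beta_j]\quad\text{on }I. \tag{11}$$
The function $\omega/\rho_j$ varies by a factor of at least $\gamma^{-2}$. For a suitable $g_{j+1}$, the ratio $\beta_{j+1}/\beta_j=\gamma^{g_{j+1}}\omega/\rho_j$ therefore takes both values $\gamma$ and 1. By continuity, $\beta_{j+1}/\phi$ has range exactly $[u,u']$ on some subinterval. Conditions (A2) and (A3) hold there, because $\lambda\sigma_j\le\epsilon\beta_j$ and $\beta_j$ is large.

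A *ladder* is a geometric sequence $u_0>\dots>u_s$ with ratio in $[\gamma^{2/3},\gamma^{1/3}]$. Any two endpoints with $u_s/u_0\le\gamma^{1/3}$ can be joined by a ladder. Because $\epsilon$ is small, (11) holds for every $[u,u']\subseteq[u_i,(1+\epsilon)u_i]$ whenever $\beta_j/\phi\in u_{i-1}[1-2\epsilon,1+2\epsilon]$.

*Step 2: a live cut can be sharpened at almost the same level.* Let cut $j$ be live, with $\rho_j\ge R_0\ge e^{\kappa L/2}$ on $I$. Let $d$ be the least number of exponentiations that take $R_0$ above $\lambda$. We claim that, on a subinterval, one can append fewer than $(C\ln\lambda)^d$ levels, all at least $\beta_j$, so that the last cut is sharp and has level at most $(1+3R_0^{-1/4})\beta_j$.

We use induction on $d$. If $\max_I\rho_j\ge\gamma^{-3}\lambda/\epsilon$, then cut $j$ is already sharp on a subinterval. By (10), this covers $d=0$. Otherwise $R=\min_I\rho_j\le\epsilon\lambda/2$, and we shrink $I$ so that $\rho_j$ has range $[R,R+\sqrt R]$.

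Append $\beta_{j+1}=\omega\sigma_j$. Since $1\le\beta_j\le\epsilon\lambda\sigma_j$ and $\gamma^{-1/2}\ge1+3\epsilon$, conditions (A2) and (A3) hold. Lemma 3.1(c) applies with $z=\omega-\rho_j$. This is at least $\lambda/C$ and varies by at least $\sqrt R-\theta$, so cut $j+1$ is sharp.

Put $\nu=R^{-1/4}$ and $\phi=\beta_j$. Take a ladder from $u_0=\sqrt\gamma\lambda/R$ to $u_s=1+\nu$. Then $s\le C\ln\lambda$ and $\beta_{j+1}/\phi\in u_0[1-2\epsilon,1+2\epsilon]$. For $i=1,\dots,s$, do the following.

1. Use Step 1 to append a level $\beta_q$ for which $\beta_q/\beta_j$ has range $[u_i,(1+\nu)u_i]$. Every level strictly between positions $j$ and $q$ is at least $\beta_q+10$.
2. The quantity $z=(\beta_q/\beta_j-1)\rho_j$ is at least $R^{3/4}$ and varies by at least $u_i(\nu R-\sqrt R)\ge R^{3/4}/2$. By Lemma 3.1(c), cut $q$ is live and $\rho_q\ge e^R$.
3. Apply the induction hypothesis to cut $q$. It gives a sharp cut with level in $u_i\beta_j[1,1+\frac32\nu]$.

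The final level is at most $(1+3\nu)\beta_j$. The number of appended levels satisfies $N_d\le1+C\ln\lambda\,(1+N_{d-1})$ with $N_0=0$. This proves the claim.

*Step 3: descent to the target.* Start with $\beta_0=\omega$ on $I_0$. It satisfies (A1)–(A3) and is sharp by Lemma 3.1(b). Take $\phi=1$ and a ladder from $\sqrt\gamma\lambda$ to $\beta_*$. At each rung, Step 1 appends a level with range $[u_i,(1+\epsilon)u_i]$. This cut is live by Lemma 3.1(b), so Step 2 gives a sharp cut with level in $u_i[1,1+2\epsilon]$.

Since $\gamma\tau'<\tau<\tau'$, a last application of Step 1 gives a value of $\omega$ at which the next level is $\tau\theta$.

It remains to check (A4). The number of levels is at most $(C\ln\lambda)^{2+\ln^*\lambda}\le\lambda$, where $\ln^*$ is the iterated logarithm. Every level is at most $\omega\le\lambda$. In each use of Lemma 3.1(c) we had $z\le\omega-\rho_j$. Parts (b) and (c) therefore give $2\sqrt{\ln\rho_q}\le\omega$ for all $q<J$, and so $\sigma_q\ge e^{-\omega^2/4}=\ell^{-\gamma/2-o(1)}$. $\square$

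The last lemma of this section bounds the sensitivity of a schedule. Put
$$D_j(u)=\{|Y_l|<\beta_l+u\text{ for }0\le l<j,\ \ |Y_j|\ge\beta_j-u\}.$$

**Lemma 3.4.** *For an admissible schedule with $\lambda$ large, $j<J$ and $0\le u\le\lambda^{-5}$,*
$$\mathbb P\big(D_j(u)\setminus D_j(-u)\big)\le C\lambda^5u\,\mathbb P(D_j).$$

*Proof.* Fix a value of $\mathsf X$ and a sign. Let $\pi(u)$ be the probability, given that value, that $D_j(u)$ occurs with $Y_j$ of that sign. By Prékopa's theorem, $\ln\pi$ is concave on $[-1,1]$. It is also nondecreasing and nonpositive.

Let $w\in[-1,j-1]$ be the last index with $\sigma_w\ge1/\lambda$. By (A3), $\beta_l\ge\beta_j+10$ for $w<l<j$. Consider the paths for which $|Y_l|<\beta_l-1$ for $0\le l\le w$, then $\pm Y_{w+1}\in[\beta_j+4,\beta_j+6]$, and afterwards $|Y_l-Y_{w+1}|<2$. The first and last requirements each have conditional probability at least $1/2$. The middle one needs a jump of length at most $3\lambda$ with standard deviation in $[1/\lambda,1]$.

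Hence $\pi(-1)\ge e^{-\lambda^5}$, and $\ln\pi$ is $2\lambda^5$-Lipschitz on $[-1/2,1]$. Summing over values and signs proves the lemma. $\square$

## IV. RECONSTRUCTION THRESHOLDS AND ERROR BOUNDS

### A. Main result

The proof of the following theorem is given at the end of the next subsection.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$, and let $P_n$ be the success probability for the data of Definition 2.2. The following hold for every fixed $L\ge L_0(\gamma,c)$.*

*(i) For SWOMP with flat data, $P_n\to0$ if $c<1$, and $P_n\to1$ if $c>\gamma^{-2}$. If $1<c<\gamma^{-2}$, then*
$$\liminf_{n\to\infty}P_n=0,\qquad\limsup_{n\to\infty}P_n=1. \tag{12}$$

*(ii) For DOMP with flat data, $P_n\to0$ if $c<1$, and $P_n\to1$ if $c>1$.*

*(iii) For DOMP with two-level data, (12) holds if $1<c<\min\{\gamma^{-2},4/3\}$.*

*The number $L_0$ can be chosen uniformly for $c$ in compact subsets of these ranges.*

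The limits of $m/n$ and $k/m$ determine $(c,L)$ continuously, and conversely. This gives the following consequence.

**Corollary 4.2.** *For every $\gamma\in(0,1)$, SWOMP with flat data and DOMP with two-level data satisfy (12) on nonempty open sets of limiting ratios $(m/n,k/m)$. Neither has a phase transition curve.*

**Remark 4.3.** Along each of the two subsequences in (12), the outcome is certain in the limit, so the dimension decides it. For the value $\gamma=0.9$ recommended in [1], the window spans about 23% in $m$. The dimensions produced by the proof are extremely large, however. The theorem concerns the existence of the limit and does not predict oscillations at the sizes tested in [1].

### B. Proof of the main result

We first show that the algorithm follows an admissible schedule.

**Lemma 4.4.** *Let $c>1$ and $\tau\in(\gamma\sqrt c,\sqrt c)$, and let $L$ be large. For either algorithm and either type of data, there are an infinite sequence of dimensions $n$ and deterministic steps $p^*$ such that, w.h.p. along this sequence,*
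$$b_{p^*}=\tau\theta+o(1),\qquad|S_{p^*}|\le k/(4L).$$

*Proof.* In this proof constants may depend on $L$. Take the schedules of Lemma 3.3 and $n=\lceil e^\ell\rceil$. Put
$$\Delta=\ell^{-\min\{\epsilon/5,\,(1-\gamma)/20\}},\qquad\Delta_j=\lambda^{14j}\Delta,\qquad u_j=\lambda^3\Delta_j .$$
Since $J\le\lambda$ and $\ln\ell\sim\lambda^2/2$, every $\Delta_j$ is at most $\sqrt\Delta$, which is smaller than any fixed power of $1/\lambda$.

Let $p_{-1}=-1$ and $p_j=p_{j-1}+h_j$. By (A1) and (A4), $1\le h_j\le C\lambda^2$, so $p_J\le C\lambda^3$. Call the steps $p_j$ *active* and all other steps *idle*. To each index $i$ attach the model path
$$Y_{j,i}=\bar\alpha_jX_i+\sum_{l=-1}^{j-1}\sigma_l\,\zeta_i^{p_l+1}.$$
These paths are independent, and each has the law of $(Y_j)$ given $\mathsf X=X_i$. Put $\zeta_i^*=\max_{p\le p_J}|\zeta_i^p|$, and call $i$ an *outlier* if $\zeta_i^*\ge(1+\epsilon/2)\lambda$.

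The following hold w.h.p. for all $p\le p_J$ and $j<J$.

- (E1) $\max_i\zeta_i^*\le\sqrt{2\ell}+1$, and the sum of $(\zeta_i^*)^2$ over the outliers is at most $n\ell^{-1-\epsilon}$.
- (E2) $|\langle\zeta^p,X_{U_p}\rangle|\le n^{2/3}$, and $\chi_p$ is within $n^{2/3}$ of its number of degrees of freedom.
- (E3) The averages over the model paths of $(1,\mathsf X^2,\mathsf XY_j,Y_j^2)\mathbf 1_{D_j}$ and of $\mathbf 1_{D_j(u_j)\setminus D_j(-u_j)}$ are within $n^{-1/3}$ of their expectations.
- (E4) Suppose $\frac12\ell^{-(1+\gamma)/4}\le s_p\le2$, and at least $n/2$ null indices of $U_p$ have $|W_i(t_{p-1})|\le2\lambda$. Then every interval of length $1/\ell$ in $[0,(1-\Delta)s_p\sqrt{2\ell}]$ contains some $\xi_i^p$ with $i\in U_p$.

The first three follow from Gaussian tail bounds and the inequalities of Markov and Chebyshev. For (E4), note that $2\lambda/s_p\le\frac12\Delta\sqrt{2\ell}$. Each of the null indices therefore lands in a given interval of length $1/(2\ell)$ with conditional probability at least $e^{-\ell+\Delta\ell/2}/(C\ell)$, independently of the others. A union bound over polynomially many intervals in $\ell$ gives (E4).

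On these events we prove by induction on $j$ that
$$|s_{p_{j-1}+1}/\sigma_{j-1}-1|\le\Delta_j,\qquad|\alpha_{p_{j-1}+1}-\bar\alpha_j|\le\Delta_j . \tag{13}$$
This holds for $j=0$. Assume it up to $j$, together with the conclusions below for all earlier steps.

*Idle steps.* Put $p=p_{j-1}+1$. The previous threshold and (6) give
$$|\xi_i^p|\le\beta_{j-1}+\tfrac13+s_p|\zeta_i^p|\qquad(i\in U_p). \tag{14}$$
For $j=0$ this follows from (4). By (E1) and (E4), $\|\xi^p\|_\infty$ is within a factor $1\pm2\Delta$ of $s_p\sqrt{2\ell}$. We claim that
$$b_{p_{j-1}+h}=\gamma^h\|\xi^p\|_\infty+O(\ell^{-\epsilon/4})\qquad(1\le h\le h_j). \tag{15}$$

The case $h=1$ is immediate. If (15) holds up to some $h<h_j$, the current threshold is at least $\beta_j/\gamma-o(1)$. By (A2) and (14), only outliers pass it, and they satisfy $|\xi_i|\le4\zeta_i^*$. By (E1), (E2), (2) and (3), the next $s$ is at most $C\ell^{-(1+\epsilon)/2}$, and $\alpha$ changes by at most $C\ell^{-1/2}$. Each surviving coordinate thus moves by at most $C\ell^{-\epsilon/2}$, and by at most $\ell^{-\epsilon/4}$ over all idle steps together.

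The cap is not reached, so all coordinates above the current threshold $b$ are removed. By (E4), some coordinate lay in $[b-3\ell^{-\epsilon/4},b-2\ell^{-\epsilon/4}]$ at step $p$, and it has survived. The new maximum is therefore $b+O(\ell^{-\epsilon/4})$. Earlier errors are multiplied by $\gamma$ at each step, so (15) follows. In particular,
$$|b_{p_j}-\beta_j|\le C\lambda\Delta_j . \tag{16}$$

*The active step $p_j$, for $j<J$.* Let $i$ be a non-outlier. For $l\le j$, we have $|Y_{l,i}|\le C\lambda^2$, and $|\xi_i^{p_l}-Y_{l,i}|\le C\lambda^2\Delta_j$ as long as $i$ is unselected. Suppose its model path lies outside $D_j(u_j)\setminus D_j(-u_j)$. Then, by (16), $i$ survives to step $p_j$ and passes the threshold there exactly when its model path lies in $D_j$.

Sum $1$, $X_i^2$, $X_i\xi_i^{p_j}$ and $(\xi_i^{p_j})^2$ over the indices that pass, and divide by $n$. By (E1), (E3) and Lemma 3.4, the results differ from the corresponding expectations on $D_j$ by at most
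$$C\lambda^{12}\Delta_j\,\mathbb P(D_j)+\ell^{-1}\le C\lambda^{12}\Delta_j\sigma_j^2 .$$
Here we used $\mathbb P(D_j)\le\sigma_j^2$ and (A4). Fewer than $k$ indices pass, so the cap is not reached. Summing over the steps so far, $\chi_{p_j}/n$ and $\|X_{U_{p_j+1}}\|^2/n$ are within $C\lambda^{13}\Delta_j$ of the denominators in (5). Comparing (2) and (3) with (5) gives (13) for $j+1$.

Finally take $p^*=p_J$. Then (16) gives the claim about the threshold, and $|S_{p^*}|=n\,\mathbb P(G_{J-1}^c)+o(n)\le k/(4L)$. $\square$

The rest of the run needs only coarse estimates, which hold whatever the later thresholds are. Fix a small $\eta>0$, and define the *score* of $i\in U_p$ to be $|\xi_i^p|/(\theta\sqrt{t_p})$.

**Lemma 4.5.** *Let $c>0$ and let $L$ be large. W.h.p., all but $k/(4L)$ indices can be declared regular so that the following hold at every step with $v_p\ne0$.*

*(a) If $t_p\le e^{L^3}$, every regular null index has score at most $1+\eta$, and more than $m$ null indices of $U_p$ have score at least $1-\eta$.*

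*(b) If $t_p\le e^{L^3}$, every regular true index of $U_p$ has score within $\eta+o_L(1)/e_p$ of $X_i/(\theta e_p\sqrt{t_p})$.*

*(c) If $S_p$ contains at most $k/L$ null indices, then $t_pe_p=1+o_L(1)$.*

*(d) If $|S_p|\le m-k/4$ and $e_p\ge1/4$, then $t_p\le e^{L^3}$.*

*Proof.* Let $W_i^*=\sup\{|W_i(t)|/\sqrt t:\frac12\le t\le e^{L^3}\}$. Splitting time into intervals of ratio $1+z^{-2}$ gives $\mathbb P(W_i^*\ge z)\le CL^3z^2e^{-z^2/2}$ for $z\ge1$. Call a null index regular if $W_i^*\le(1+\eta)\theta$, and a true index regular if $W_i^*\le\eta\theta$.

By the law of large numbers, there are at most $k/(4L)$ exceptions, and the sum of $(W_i^*)^2$ over true indices is at most $Ck\ln L$. Thus, for every index set $S$ and every $t$ in this range,
$$|\langle W(t),X_S\rangle|\le o_L(1)\sqrt t\,\|X\|^2. \tag{17}$$
With (4), this proves (b) and the first part of (a).

For each $t$, the probability that $|W_i(t)|>(1-\eta)\theta\sqrt t$ is at least $e^{-(1-\eta)^2L}/(C\theta)$, which exceeds $10m/n$. By path continuity, the time range is covered by finitely many intervals, on each of which this inequality holds throughout with at least half that probability. The law of large numbers gives more than $2m$ such null indices at every time. Since $|S_p|<m$, (a) follows.

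For a fixed set $S$, the squared residual is $\|X_{S^c}\|^2/\|X\|^4$ times a chi-square variable with $m-|S|$ degrees of freedom. In (c) there are at most $e^{3k}$ sets and $k/m=o_L(1)$, so chi-square concentration and a union bound apply.

In (d) there are at most $e^{mL}\le e^{CkL^2}$ sets. The bound $\mathbb P(\chi_d^2\le u)\le(eu/d)^{d/2}$ shows that each violates (d) with probability at most $e^{-kL^3/10}$. $\square$

**Lemma 4.6.** *For large $L$, the following hold w.h.p. for every step $q$.*

*(a) Suppose $U_q$ contains at least $k/2$ true indices with a common value $X_i=\mu'$, and at most $k/L$ other true indices. If $e_q\ge1/3$ and $\mu'/(\theta e_q\sqrt{t_q})\le1-3\eta$, then the run fails.*

*(b) Let $c>1$. Suppose $S_q$ contains at most $k/(2L)$ null indices, and all but $k/L$ true indices of $U_q$ satisfy $X_i\ge\Gamma\theta\sqrt{e_q}$. If $\gamma\Gamma\ge1+4\eta$, or if $K=k$ and $\Gamma\ge1+4\eta$, then the run succeeds.*

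*Proof.* (a) Suppose the run succeeds, so that $|S_p|\le m$ throughout. Let $F$ be the set of regular indices in $U_q$ with $X_i=\mu'$. Consider a step $p\ge q$ with $F\subseteq U_p$. Since $|F|>k/4$ and all of $F$ must eventually be selected, $|S_p|\le m-k/4$. Also $e_p=e_q-o_L(1)$ and $t_p\ge t_q$.

By Lemma 4.5(d) and (b), every index in $F$ has score below $1-\eta$. By Lemma 4.5(a), more than $m$ indices have higher scores, and all of them would be selected along with any index of $F$. Hence $F\subseteq U_{p+1}$. So $F$ is never selected, a contradiction.

(b) We may assume $\Gamma\le2/\gamma$. Let $\kappa_0>0$ be a small constant, independent of $L$. Suppose that more than $\kappa_0k$ true indices remain at step $p$ and that no regular null index has been selected since step $q$. Then $e_q\ge e_p\ge\kappa_0/2$. By Lemma 4.5(c) and (b), all but $2k/L$ remaining true indices have score at least $\Gamma-2\eta$.

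If $\gamma\Gamma\ge1+4\eta$, no regular null index passes the threshold. In the other case, a step that selects a regular null index also selects all these true indices, and adds at most $k$ indices in total. In both cases we reach a step $p$ with $|S_p|\le3k$ and at most $\kappa_0k$ true indices missing.

W.h.p., all $5k$-sparse $z$ satisfy
$$m\|z\|^2/C\le\|Az\|^2\le Cm\|z\|^2 \tag{18}$$
with an absolute constant $C$. Indeed, there are at most $e^{5m}$ supports, and each satisfies $\|A_S\|\le6\sqrt m$ except with probability $e^{-8m}$. For a unit vector $z$, $\mathbb P(\|Az\|\le2u\sqrt m)\le(4u)^m$. A union bound over $(u/6)$-nets, each of size at most $(18/u)^{m/2}$, gives the lower bound for a small absolute $u$.

Let $x_{\min}$ be the least nonzero magnitude of $x$. While $|S_p|\le4k$ and $k_p\ge1$ true indices are missing, (18) gives
$$mk_px_{\min}^2/C\le\|v_p\|^2=\langle r^p,x_{U_p}\rangle\le\sqrt2\,k_px_{\min}\|r^p\|_\infty .$$
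So $\|r^p\|_\infty\ge mx_{\min}/C$. By (18) again, step $p$ lowers the squared residual by at least $\min\{|\Theta_p|,k\}\,mx_{\min}^2/C$. At the start of this final stage the squared residual is at most $C\kappa_0kmx_{\min}^2$. For small $\kappa_0$, fewer than $k$ further indices can be selected. The run therefore stops with $|S_p|\le4k<m$, and succeeds. $\square$

***Proof of Theorem 4.1.*** We choose $\eta$ small and then $L$ large. For flat data, apply Lemma 4.6 at $q=0$, with $\mu'=\mu$ in (a) and $\Gamma=\sqrt c$ in (b). This proves (ii) and the two convergence statements in (i).

Now let $1<c<\gamma^{-2}$. Before choosing $\eta$, fix
$$\tau_+\in(1,\sqrt c),\qquad\tau_-\in(\gamma\sqrt c,1).$$
Lemma 4.4 supplies a sequence of dimensions for each target. At step $p^*$, both $e_{p^*}$ and $t_{p^*}$ equal $1+o_L(1)$, so the threshold corresponds to the score $\tau_\pm+o_L(1)$. Regular true indices have scores within $2\eta$ of $X_i/\theta$.

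*Case 1: SWOMP with flat data.* With $\tau_+$, step $p^*$ selects all remaining regular true indices and no regular null index. At most $k/(4L)$ true indices remain, so Lemma 4.6(b) applies at $q=p^*+1$ with any $\Gamma$. The run succeeds. With $\tau_-$, Lemma 4.5(a) shows that more than $m$ indices are selected, and the run fails.

*Case 2: DOMP with two-level data and $c<4/3$.* Regular small entries have score at most $\sqrt{2/3}+2\eta<1-\eta$.

With $\tau_+$, the remaining regular large entries pass the threshold and no other regular index does. The cap is not reached, and $e_{p^*+1}=\frac12+o_L(1)$. Lemma 4.6(b) applies with $\Gamma=\sqrt c-\eta$, so the run succeeds.

With $\tau_-$, the set $\Theta=\Theta_{p^*}$ consists of the $k$ highest scores, all at least $1-\eta$. It contains every remaining regular large entry and no regular small entry. Again $e_{p^*+1}=\frac12+o_L(1)$, but now
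$$\|\xi^{p^*}_\Theta\|^2\ge(1-O(\eta))\Big(\frac{k\mu^2}3+\frac{2k\theta^2}3\Big)=(1-O(\eta))\Big(\frac12+\frac1c\Big)m .$$
By (4) and (17), $\langle\xi^{p^*}_\Theta,X\rangle=(\frac12+o_L(1))m$. Since $\chi_{p^*}\le m$ w.h.p., (3) gives $t_{p^*+1}\ge2+1/c-O(\eta)$. Therefore
$$\frac{\mu/\sqrt2}{\theta\,e_{p^*+1}\sqrt{t_{p^*+1}}}\le\sqrt{\frac{2c^2}{2c+1}}+O(\eta)\le1-3\eta,$$
because $2c^2<2c+1$ for $1<c<4/3$. By Lemma 4.6(a), the run fails.

This proves (12) in both cases. The auxiliary constants can be kept fixed when $c$ varies slightly, which gives the uniformity of $L_0$. $\square$

### C. Geometric convergence

Although the location of the reconstruction threshold can depend on $n$, DOMP converges quickly for every fixed sparse vector once $m$ is a large enough multiple of $k\ln(en/k)$.

**Theorem 4.7.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $x$ be $k$-sparse and let $m\ge C_\gamma k\ln(en/k)$. With probability at least $1-C_\gamma/n$, DOMP succeeds after selecting at most $256k/\gamma^2$ indices, and all its iterates satisfy*
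$$\|x^{(p)}-x\|\le3\sqrt k\,e^{-p/C_\gamma}\|x\| .$$

*Proof.* Put $C_1=256/\gamma^2$. By the Gaussian RIP [18, Ch. 9], with probability at least $1-2/n$ we have $\frac m2\|z\|^2\le\|Az\|^2\le2m\|z\|^2$ for all $(C_1+2)k$-sparse $z$. While the supports have at most $(C_1+1)k$ elements, this gives
$$\|v_p\|^2\asymp mE_p,\qquad\|v_p\|^2-\|v_{p+1}\|^2\asymp\|r^p_{\Theta_p}\|^2/m, \tag{19}$$
where $\asymp$ means equality within a factor 2.

*Support size.* We use a dyadic argument in the spirit of [10]–[12]. Follow the run until it stops or its support first exceeds $C_1k$. Phase $l$ consists of the steps with $2^{-l-1}<\|v_p\|\le2^{-l}$. Let $k_l$ count the true indices selected in phase $l$, with any never selected assigned to the last phase. Put $\hat k_l=\sum_{j\ge l}2^{l-j}k_j$.

In phase $l$, (19) and the Cauchy–Schwarz inequality give
$$\|x_{U_p}\|_1^2\le\frac2m\Big(\sum_{j\ge l}2^{-j}\sqrt{k_j}\Big)^2\le\frac4m\,4^{-l}\hat k_l .$$
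Since $\|v_p\|^2\le\|r^p\|_\infty\|x_{U_p}\|_1$, each selected index lowers the squared residual by at least $\gamma^24^{-l}/(128\hat k_l)$. The total number selected is thus at most $128\gamma^{-2}\sum_l\hat k_l\le C_1k$. Hence the run stops within this budget, and it returns $x$.

*Number of iterations.* With probability at least $1-C/n$, all steps satisfy
$$\|\zeta^p\|_\infty\le C\sqrt{\ln n},\qquad|\langle\zeta^p,x_{U_p}\rangle|\le C\sqrt{E_p\ln n},$$
and all $t\in[t_0,e^{2k}t_0]$ satisfy
$$\|W(t)\|_\infty\le C\sqrt{t\ln n},\qquad\|W(t)_{\operatorname{supp}x}\|\le C\sqrt{t(k+\ln n)} .$$
For the last two bounds, use $t_0\asymp1/(m\|x\|^2)$ and maximal inequalities on $O(k)$ deterministic dyadic time intervals.

Let $v_P\ne0$ and $D=\ln(t_P/t_0)$. We claim that
$$P\le C(D+\ln 2k). \tag{20}$$
If $D>2k$, this follows from $P\le C_1k$. Otherwise put
$$N_p=\|\xi^p\|_\infty/\sqrt{t_p},\qquad d_p=\ln(t_{p+1}/t_p),\qquad\vartheta_p=s_{p+1}^2/t_{p+1}\le d_p .$$
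The RIP and (19) give
$$\sqrt{m/2k}\le N_p\le\sqrt{2m},\qquad\vartheta_p\le2|\Theta_p|N_p^2/m,\qquad\|\xi^p_{\Theta_p}\|^2E_p\le4\vartheta_p .$$

By (1), $a_pE_p\ge1-C\sqrt{(k+\ln n)/m}\ge\frac12$. Hence $\|x_{U_p}\|_\infty\le2E_p\sqrt{t_p}\,(N_p+C\sqrt{\ln n})$. Substituting in (2) and using $E_p\le4e^{d_p}E_{p+1}$, we find for $i\in U_{p+1}$ that
$$|\xi_i^{p+1}-\xi_i^p|/\sqrt{t_{p+1}}\le Ce^{d_p/2}\sqrt{\vartheta_p}\,\big(N_p+\sqrt{\ln n}\big).$$
Such an index satisfies $|\xi_i^p|\le\gamma\|\xi^p\|_\infty$ unless $|\Theta_p|=k$. In either case,
$$\frac{N_{p+1}}{N_p}\le e^{d_p/2}\Big(\gamma+C\sqrt{d_p}+C\sqrt{|\Theta_p|\,\big(k^{-1}+m^{-1}\ln n\big)}\Big).$$

Multiply over $p<P$. We have $\sum d_p=D$, $\sum|\Theta_p|\le C_1k$ and $k\ln n/m\le1+\ln k$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give
$$\frac1{2\sqrt k}\le\frac{N_P}{N_0}\le e^{D/2}\Big(\gamma+C\sqrt{(D+\ln2k)/P}\Big)^P .$$
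If $P/(D+\ln2k)$ exceeded a large constant, the bracket would be at most $(1+\gamma)/2$ and this inequality would fail. This proves (20).

Finally, the RIP gives $\|x^{(P)}-x\|\le2e^{-D/2}\|x\|$. Combining this with (20) proves the theorem. $\square$

## V. CONCLUSIONS AND FUTURE WORK

When the selection threshold is tied to the largest correlation, a few extreme coordinates control the whole run. As a result, the ratios $m/n$ and $k/m$ need not determine whether DOMP or SWOMP succeeds, even in the limit and for $\gamma$ arbitrarily close to 1. The cap in DOMP restores the first-order $\ell_1$ threshold for flat data, but it does not remove the oscillation in general. With a constant factor more measurements, DOMP converges geometrically for every fixed sparse vector.

Our results assume exact Gaussian measurements, and Theorem 4.1 assumes that $k/n$ is a small constant. We have not determined whether the oscillation persists at moderate sparsity ratios, for normally distributed nonzero entries, or for the enhanced algorithm EDOMP of [1]. It also remains open how frequent the successful dimensions are on the scale of $\ln\ln n$.

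## REFERENCES

[1] Y.-B. Zhao and Z.-Q. Luo, "Dynamic orthogonal matching pursuit for sparse data reconstruction," arXiv:2108.09892.

[2] T. Blumensath and M. E. Davies, "Stagewise weak gradient pursuits," *IEEE Trans. Signal Process.*, vol. 57, pp. 4333–4346, 2009.

[3] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[5] A. Maleki and D. L. Donoho, "Optimally tuned iterative reconstruction algorithms for compressed sensing," arXiv:0909.0777.

[6] J. D. Blanchard and J. Tanner, "Performance comparisons of greedy algorithms in compressed sensing," *Numer. Linear Algebra Appl.*, vol. 22, 2015.

[7] D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

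[8] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853.

[10] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, pp. 6215–6221, 2011.

[11] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

[12] A. Cohen, W. Dahmen, and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," arXiv:1506.04779.

[13] E. Hernández and D. Vera, "Greedy type algorithms for RIP matrices. A study of two selection rules," arXiv:1305.6954.

[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

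[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
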